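# A Short Convergence Proof for Event-triggered Dual Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered dual gradient tracking allocates resources over an unbalanced directed network without communicating at every step. Xu, Chen, Shi and Shi recently established its sublinear and linear rates through two separate systems of matrix inequalities. This paper derives both rates from one induction. With a small step size, the gradient norm cannot decay as fast as the network mixes. The consensus and tracking errors are therefore bounded, at every iteration, by a small multiple of the current gradient norm plus a sequence fixed in advance. The network average then performs ordinary inexact gradient descent. One scalar inequality gives the $\mathcal O(1/k)$ rate without convexity and the linear rate under the Polyak-Łojasiewicz condition, and the primal guarantees follow. The step-size bound is explicit, and square-summable thresholds suffice.

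**Index Terms:** Directed graphs, distributed resource allocation, event-triggered communication, inexact gradient descent.

## I. Introduction

In distributed resource allocation (DRA), agents with private costs share a fixed supply by exchanging messages with their neighbors. Xu et al. [1] proposed event-triggered dual gradient tracking (ET-DGT) for networks whose links are one-way and costly to use. It applies an event-triggered push-pull gradient method (ET-PPG) to the dual problem. Their main result is that ET-PPG converges at rate $\mathcal O(1/k)$ without convexity and linearly under the Polyak-Łojasiewicz (P-Ł) condition, with corresponding guarantees for the allocations. We give a simpler proof of this result.

### A. Related Work

A gradient tracking proof must break a circular dependence. The network errors are driven by the gradient, while the decrease of the objective depends on the network errors. Earlier work does this in two main ways.

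The first bounds the gain of the whole loop. Nedić et al. [2] used a small-gain theorem. Pu et al. [3] and Xin and Khan [4] bounded the spectral radius of a $3\times3$ matrix. For non-convex objectives, Zhang et al. [5] bounded accumulated network errors by accumulated gradients and applied the result to DRA. The analysis in [1] follows this line. Its sublinear rate requires diagonalizing a $2\times2$ system and estimating two quadratic forms in the gradient history. Its linear rate requires a new $3\times3$ system and a determinant of degree six in the step size.

The second builds a Lyapunov function from the objective and the squared network errors, with weights tuned to absorb the cross terms [6]–[8]. The closest work of this kind is by Liao et al. [9]. They obtain both rates for a compressed push-pull method with geometrically decaying absolute errors. Recent analyses over time-varying graphs also use Lyapunov functions [10], [11], and Liang et al. [12] treat stochastic push-pull by a multi-step descent inequality.

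We instead bound the network errors first, without using any decrease of the objective. The idea of proving by induction that the gradient norm changes slowly comes from the analysis of asynchronous coordinate descent by Liu et al. [13]. It also resembles invariant-cone arguments in dynamical systems. We are not aware of an earlier use for gradient tracking. The remaining tools are known: a change of tracking variable of the kind used in [7], [8], the Rota–Strang construction of contracting norms [14], and the analysis of gradient descent with errors [15] and under the P-Ł condition [16].

### B. Contributions

1. **A pointwise bound on the network errors.** One induction, using only Lipschitz continuity and the triangle inequality, reduces ET-PPG to centralized inexact gradient descent (Lemma 2). It needs no comparison matrix and no composite Lyapunov function.

2. **One inequality for all the guarantees.** Summing the resulting descent inequality gives the sublinear rate (Theorem 1), and iterating it gives the linear rate (Theorem 2). The primal results follow (Theorems 3 and 4). The theorems are numbered as in [1].

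3. **One explicit step-size condition.** The condition depends on neither the initial point nor the P-Ł constant. It covers the step sizes and linear rates of [1], under two conventions on the constants of [1] stated before Proposition 1. The prefactors in our bounds differ from those of [1], and we do not claim that they are always smaller.

### C. Organization of the Paper

Section II states the problem and Section III recalls the algorithm. Section IV gives the convergence analysis, and Section V concludes. The dual results are proved in Appendices A–D. Appendix E only compares constants with [1] and is not used in the proofs of the theorems.

*Notations:* The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ is the spectral norm. The all-one vector is $\mathbf 1$. Local vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ are stacked as the rows of $\mathbf X$, and likewise for other letters. The matrix $\nabla\mathbf f(\mathbf X)$ has rows $\nabla f_i(\mathbf x_i)^\top$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The digraph $\mathcal G_{\mathbf A}$ has a link from $j$ to $i$ when $a_{ij}>0$.

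## II. Problem Statement

### A. Distributed Resource Allocation Problem

A network of $n\ge2$ agents seeks to solve

$$
\min_{\mathbf w_i\in\mathcal W_i}\ \sum_{i=1}^nF_i(\mathbf w_i)\quad\text{s.t.}\quad\sum_{i=1}^n\mathbf w_i=\mathbf d:=\sum_{i=1}^n\mathbf d_i, \tag{1}
$$

where each $\mathcal W_i\subseteq\mathbb R^m$ is closed and convex.

**Assumption 1.** Each $F_i:\mathbb R^m\to\mathbb R$ is $\frac1L$-strongly convex, and (1) has a feasible point in the relative interior of $\mathcal W_1\times\dots\times\mathcal W_n$.

### B. Dual Problem of DRA

The dual problem is to minimize $f=\sum_if_i$, where

$$
f_i(\mathbf x)=\mathbf x^\top\mathbf d_i-\min_{\mathbf w\in\mathcal W_i}\{F_i(\mathbf w)+\mathbf x^\top\mathbf w\}.
$$

We use two textbook consequences of Assumption 1. First, by conjugate duality [17, Ch. E], each $f_i$ is convex and $L$-smooth, with

$$
\nabla f_i(\mathbf x)=\mathbf d_i-\arg\min_{\mathbf w\in\mathcal W_i}\{F_i(\mathbf w)+\mathbf x^\top\mathbf w\}. \tag{2}
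$$

If $\mathcal W_i=\mathbb R^m$ and $F_i$ is $\mu$-smooth, then $f_i$ is also $\frac1\mu$-strongly convex.

Second, (1) has a unique solution $\mathbf W^*$ and a Lagrange multiplier $\mathbf x^*$ [18, Thm. 28.2]. By (2),

$$
\mathbf W^*=\mathbf D-\nabla\mathbf f(\mathbf 1\mathbf x^{*\top}),\qquad\nabla f(\mathbf x^*)=\mathbf 0. \tag{3}
$$

### C. Communication Graphs

**Assumption 2.** The non-negative matrices $\mathbf R$ and $\mathbf C$ satisfy $\mathbf R\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\mathbf C=\mathbf 1^\top$. The graphs $\mathcal G_{\mathbf R}$ and $\mathcal G_{\mathbf C^\top}$ have spanning trees with a common root. Neither matrix has an eigenvalue of modulus one other than $1$.

The last requirement is implicit in [1, Lemma 2]. It holds, for example, when the diagonal entries are positive.

By Perron–Frobenius theory, the eigenvalue $1$ is simple for both matrices. There are probability vectors with $\pi_R^\top\mathbf R=\pi_R^\top$ and $\mathbf C\pi_C=\pi_C$, each positive on the roots of its graph (see [3, Lemma 1]). Hence

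$$
\theta:=\pi_R^\top\pi_C\in(0,1],\qquad\|\pi_R\|\le1,\qquad\|\pi_C\|\le1.
$$

All other eigenvalues lie inside the unit circle, so we can fix $\sigma_R,\sigma_C\in[0,1)$ and $\delta_R,\delta_C\ge1$ such that, for all $j\ge0$,

$$
\|\mathbf R^j-\mathbf 1\pi_R^\top\|_2\le\delta_R\sigma_R^j,\qquad\|\mathbf C^j-\pi_C\mathbf 1^\top\|_2\le\delta_C\sigma_C^j. \tag{4}
$$

## III. Event-triggered Algorithm

### A. Event-triggered Mechanisms

Agent $i$ holds a price $\tilde{\mathbf w}_{i,k}$ and a tracker $\mathbf s_{i,k}$. It broadcasts both at $k=0$. Afterwards it rebroadcasts a variable whenever the distance to its last broadcast value reaches a threshold.

Let $e_k$ be the largest threshold at time $k$, and let $\hat{\mathbf w}_{i,k},\hat{\mathbf s}_{i,k}$ be the latest broadcast values. The only property of the rule that we need is

$$
\|\hat{\mathbf w}_{i,k}-\tilde{\mathbf w}_{i,k}\|\le e_k,\qquad\|\hat{\mathbf s}_{i,k}-\mathbf s_{i,k}\|\le e_k.
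$$

**Assumption 3.** $\sum_ke_k^2<\infty$.

The thresholds in [1] are non-increasing and summable, so they satisfy $\sum_ke_k^2\le e_0\sum_ke_k<\infty$.

### B. Event-triggered Dual Gradient Tracking Algorithm

ET-DGT starts from $\tilde{\mathbf W}_0=\mathbf W_0=\mathbf 0$ and $\mathbf S_0=\mathbf D$. In the stacked form analyzed in [1], its updates are

$$
\begin{aligned}
\tilde{\mathbf W}_{k+1}&=\tilde{\mathbf W}_k+(\mathbf R-\mathbf I)\hat{\mathbf W}_k+\alpha\mathbf S_k,\\
\mathbf w_{i,k+1}&=\arg\min_{\mathbf w\in\mathcal W_i}\{F_i(\mathbf w)-\tilde{\mathbf w}_{i,k+1}^\top\mathbf w\},\\
\mathbf S_{k+1}&=\mathbf S_k+(\mathbf C-\mathbf I)\hat{\mathbf S}_k-(\mathbf W_{k+1}-\mathbf W_k).
\end{aligned} \tag{5}
$$

Put $\mathbf X_k=-\tilde{\mathbf W}_k$ and $\mathbf Y_k=\mathbf S_k$. The last update preserves $\mathbf 1^\top(\mathbf S_k+\mathbf W_k)=\mathbf 1^\top\mathbf D$. By (2), $\mathbf W_k=\mathbf D-\nabla\mathbf f(\mathbf X_k)$ after the first iteration. We restart the index there, so that this identity holds for all $k\ge0$.

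Then (5) is an instance of ET-PPG:

$$
\begin{aligned}
\mathbf X_{k+1}&=\mathbf R\mathbf X_k+(\mathbf R-\mathbf I)\boldsymbol\zeta_k-\alpha\mathbf Y_k,\\
\mathbf Y_{k+1}&=\mathbf C\mathbf Y_k+(\mathbf C-\mathbf I)\boldsymbol\xi_k+\nabla\mathbf f(\mathbf X_{k+1})-\nabla\mathbf f(\mathbf X_k).
\end{aligned} \tag{6}
$$

Here $\|\boldsymbol\zeta_k\|,\|\boldsymbol\xi_k\|\le\sqrt n\,e_k$, and the identity $\mathbf 1^\top\mathbf Y_k=\mathbf 1^\top\nabla\mathbf f(\mathbf X_k)$ holds at $k=0$ and hence for all $k$.

## IV. Convergence Analysis

We first analyze (6) from an arbitrary $\mathbf X_0$, for general and possibly non-convex $f_i$.

**Assumption 4.** Each $f_i$ is $L$-smooth, and $f^*:=\inf f>-\infty$.

The dual of (1) satisfies this assumption by Section II-B.

### A. Supporting Lemmas

**Lemma 1.** Under Assumption 2, there are seminorms $|\cdot|_R$ and $|\cdot|_C$ on $\mathbb R^{n\times m}$ such that

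$$
\begin{aligned}
\|(\mathbf I-\mathbf 1\pi_R^\top)\mathbf Z\|&\le|\mathbf Z|_R\le\delta_R\|\mathbf Z\|,&\quad|\mathbf R\mathbf Z|_R&\le\sigma_R|\mathbf Z|_R,\\
\|(\mathbf I-\pi_C\mathbf 1^\top)\mathbf Z\|&\le|\mathbf Z|_C\le\delta_C\|\mathbf Z\|,&\quad|\mathbf C\mathbf Z|_C&\le\sigma_C|\mathbf Z|_C.
\end{aligned} \tag{7}
$$

*Proof:* Set $|\mathbf Z|_R=\sup_{j\ge0}\sigma_R^{-j}\|(\mathbf R^j-\mathbf 1\pi_R^\top)\mathbf Z\|$, keeping only $j=0$ if $\sigma_R=0$. The three inequalities follow from the term $j=0$, from (4), and from the shift $j\mapsto j+1$. The construction for $\mathbf C$ is the same. ∎

Define the network average and the gradients there by

$$
\bar{\mathbf x}_k=\mathbf X_k^\top\pi_R,\qquad\mathbf g_k=\nabla f(\bar{\mathbf x}_k),\qquad\mathbf G_k=\nabla\mathbf f(\mathbf 1\bar{\mathbf x}_k^\top).
$$

Let $\mathbf V_k=\nabla\mathbf f(\mathbf X_k)-\mathbf G_k$ and $\mathbf H_k=\mathbf Y_k-\mathbf V_k$. We measure the consensus and tracking errors by

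$$
a_k=|\mathbf X_k|_R,\qquad b_k=|\mathbf H_k|_C.
$$

Since $\mathbf 1^\top\mathbf H_k=\mathbf g_k^\top$, Lemma 1 and smoothness give

$$
\|\mathbf X_k-\mathbf 1\bar{\mathbf x}_k^\top\|\le a_k,\qquad\|\mathbf V_k\|\le La_k,\qquad\|\mathbf Y_k-\pi_C\mathbf g_k^\top\|\le La_k+b_k. \tag{8}
$$

Multiplying the first line of (6) by $\pi_R^\top$ gives

$$
\bar{\mathbf x}_{k+1}=\bar{\mathbf x}_k-\alpha(\theta\mathbf g_k+\mathbf r_k),\qquad\mathbf r_k:=(\mathbf Y_k-\pi_C\mathbf g_k^\top)^\top\pi_R. \tag{9}
$$

Substituting $\mathbf Y_k=\mathbf H_k+\mathbf V_k$ in the second line gives

$$
\mathbf H_{k+1}=\mathbf C\mathbf H_k+(\mathbf C-\mathbf I)(\mathbf V_k+\boldsymbol\xi_k)+\mathbf G_{k+1}-\mathbf G_k. \tag{10}
$$

### B. Convergence of Dual Problem

Fix any $\rho$ with $\max\{\sigma_R,\sigma_C\}<\rho<1$, and define

$$
p=\frac{(1+\theta)\delta_R}{\rho-\sigma_R},\qquad q=\frac{L\delta_C\left[(1+\sigma_C)p+2\sqrt n\,\theta\right]}{\rho-\sigma_C},\qquad K=Lp+q. \tag{11}
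$$

Every result below uses the step-size condition

$$
0<\alpha<\frac\theta K,\qquad\tau:=nL\theta\alpha\le\frac{1-\rho}2. \tag{12}
$$

To account for the thresholds and the initial errors, put

$$
\omega=\frac{1+\rho}2,\qquad c=\max\Big\{2\sqrt n,\frac2{L\theta}\Big\},\qquad\eta_*=\max\Big\{\frac{a_0}p,\frac{b_0}q\Big\}.
$$

We call $\{\eta_k\}$ an *envelope* if, for all $k$,

$$
\eta_0\ge\eta_*,\qquad\eta_k\ge ce_k,\qquad\eta_{k+1}\ge\omega\eta_k. \tag{13}
$$

**Lemma 2 (Pointwise error bound).** Suppose that Assumptions 2 and 4 and condition (12) hold. Let $\{\eta_k\}$ be an envelope and set $u_k=\alpha\|\mathbf g_k\|+\eta_k$. Then, for all $k$,

$$
a_k\le pu_k,\qquad b_k\le qu_k. \tag{14}
$$

Consequently, $\|\mathbf r_k\|\le Ku_k$ and $\|\bar{\mathbf x}_{k+1}-\bar{\mathbf x}_k\|\le2\theta u_k$.

*Proof:* See Appendix A.

Thus (9) is gradient descent with step $\alpha\theta$, relative error at most $\alpha K/\theta<1$, and an absolute error proportional to $\eta_k$. The network plays no further role. Define

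$$
\gamma_*=\alpha(\theta-\alpha K)\Big(1-\frac\tau2\Big),\qquad B_\gamma=\alpha^2K^2\Big(\frac{nL}2+\frac1{4(\gamma_*-\gamma)}\Big). \tag{15}
$$

**Lemma 3 (Descent).** Under the conditions of Lemma 2, every $\gamma\in(0,\gamma_*)$ satisfies

$$
f(\bar{\mathbf x}_{k+1})\le f(\bar{\mathbf x}_k)-\gamma\|\mathbf g_k\|^2+B_\gamma\eta_k^2. \tag{16}
$$

*Proof:* See Appendix B.

**Theorem 1 (ET-PPG without convexity).** Suppose that Assumptions 2–4 and condition (12) hold. Let $\gamma\in(0,\gamma_*)$ and $S_\eta=(\eta_*^2+c^2\sum_te_t^2)/(1-\omega^2)$. Then, for all $k\ge1$,

$$
\frac1k\sum_{t=0}^{k-1}\|\nabla f(\bar{\mathbf x}_t)\|^2\le\frac{f(\bar{\mathbf x}_0)-f^*+B_\gamma S_\eta}{\gamma k}, \tag{17}
$$

$$
\frac1k\sum_{t=0}^{k-1}\|\mathbf X_t-\mathbf 1\bar{\mathbf x}_t^\top\|^2\le\frac{2p^2}k\Big(S_\eta+\alpha^2\sum_{t=0}^{k-1}\|\nabla f(\bar{\mathbf x}_t)\|^2\Big). \tag{18}
$$

In particular, both averages are $\mathcal O(1/k)$, and both summands tend to zero.

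*Proof:* See Appendix C.

For fixed $\rho$, the choice $\gamma=(1-\alpha K/\theta)\gamma_*$ gives $\gamma=\alpha\theta-\mathcal O(\alpha^2)$, as in [1], and keeps $B_\gamma$ bounded as $\alpha\to0$.

**Assumption 5 (P-Ł condition).** There is $\beta>0$ such that $\|\nabla f(\mathbf x)\|^2\ge2\beta(f(\mathbf x)-f^*)$ for all $\mathbf x$.

Because $f$ is $nL$-smooth, a gradient step of size $1/(nL)$ shows that

$$
\|\nabla f(\mathbf x)\|^2\le2nL(f(\mathbf x)-f^*). \tag{19}
$$

We may therefore take $\beta\le nL$, which is automatic unless $f$ is constant.

**Theorem 2 (ET-PPG under the P-Ł condition).** Suppose that Assumptions 2, 4 and 5 and condition (12) hold. Then $\lambda_*:=1-2\beta\gamma_*$ lies in $(0,1)$. Suppose further that $e_k\le Es^k$ for some $E\ge0$ and $s\in(\sqrt{\lambda_*},1)$. Choose $\lambda\in(\lambda_*,s^2)$ and put

$$
\gamma=\frac{1-\lambda}{2\beta},\qquad E_*=\max\{cE,\eta_*\},\qquad M=f(\bar{\mathbf x}_0)-f^*+\frac{B_\gamma E_*^2}{s^2-\lambda}.
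$$

Then, for all $k\ge0$,

$$
f(\bar{\mathbf x}_k)-f^*\le Ms^{2k},\qquad\|\mathbf X_k-\mathbf 1\bar{\mathbf x}_k^\top\|^2\le2p^2\left(2nL\alpha^2M+E_*^2\right)s^{2k}. \tag{20}
$$

*Proof:* See Appendix D.

We now compare these statements with [1]. That paper uses weighted norms with $\|\cdot\|_{\mathbf R}\le\|\cdot\|\le\delta_{2,R}\|\cdot\|_{\mathbf R}$, and likewise for $\mathbf C$. Our consensus bounds therefore hold in its norm as well. To compare step sizes, we adopt two conventions.

- Lemma 3 of [1] asserts only the existence of the conversion constants $\delta_{\mathbf C,\mathbf R}$ and $\delta_{\mathbf R,\mathbf C}$. We take the admissible values $\delta_{2,R}$ and $\delta_{2,C}$, respectively. They arise by passing through the Euclidean norm, in which the gradients are assumed Lipschitz.
- The term $2L$ in the constant $d_{13}$ of [1] comes from bounding $\|\nabla f\|^2$ by the optimality gap. We correct it to $2nL$, as (19) requires.

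**Proposition 1.** Under these conventions, (4) holds with the $\sigma_R,\sigma_C$ of [1] and with $\delta_R=\delta_{2,R}$, $\delta_C=\delta_{2,C}$. Moreover:

1. Every step size allowed by [1, Theorem 1] satisfies (12) for some $\rho$.
2. Whenever the spectral radius $\lambda$ in [1, Theorem 2] is less than one, (12) holds for some $\rho$, and $\lambda_*\le\lambda$. Thus Theorem 2 covers every rate $s\in(\sqrt\lambda,1)$.

*Proof:* See Appendix E.

### C. Convergence of Primal Problem

**Theorem 3 (Convergence of ET-DGT).** Under Assumptions 1–3 and condition (12), $\mathbf W_k\to\mathbf W^*$.

*Proof:* Use the square-summable envelope of Appendix C. By (16), the sequence $f(\bar{\mathbf x}_k)+B_\gamma\sum_{t\ge k}\eta_t^2$ is non-increasing. Hence $f(\bar{\mathbf x}_k)-f^*$ has a limit $\ell\ge0$.

By Theorem 1 and Lemma 2, the increments of $\bar{\mathbf x}_k$ are square-summable. The Cauchy–Schwarz inequality then gives $\|\bar{\mathbf x}_k-\mathbf x^*\|^2=\mathcal O(k)$. By convexity,

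$$
f(\bar{\mathbf x}_k)-f^*\le\|\mathbf g_k\|\,\|\bar{\mathbf x}_k-\mathbf x^*\|.
$$

If $\ell>0$, then $\|\mathbf g_k\|^2$ is eventually at least a positive multiple of $1/k$, contradicting (17). So $f(\bar{\mathbf x}_k)\to f^*$.

Every convex $L$-smooth function satisfies [19, Thm. 2.1.5]

$$
\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf x^*)\|^2\le2L\left[f_i(\mathbf x)-f_i(\mathbf x^*)-\nabla f_i(\mathbf x^*)^\top(\mathbf x-\mathbf x^*)\right].
$$

Summing over $i$ at $\mathbf x=\bar{\mathbf x}_k$ gives $\|\mathbf G_k-\nabla\mathbf f(\mathbf 1\mathbf x^{*\top})\|^2\le2L(f(\bar{\mathbf x}_k)-f^*)$. By (3), $\mathbf W^*-\mathbf W_k=\mathbf V_k+\mathbf G_k-\nabla\mathbf f(\mathbf 1\mathbf x^{*\top})$. Therefore

$$
\|\mathbf W_k-\mathbf W^*\|^2\le2L^2\|\mathbf X_k-\mathbf 1\bar{\mathbf x}_k^\top\|^2+4L(f(\bar{\mathbf x}_k)-f^*), \tag{21}
$$

and both terms tend to zero. ∎

For differentiable costs, write $\overline{\nabla F}_k=\frac1n\sum_i\nabla F_i(\mathbf w_{i,k})$.

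**Theorem 4 (Convergence rate of ET-DGT).** Under the conditions of Theorem 3, let $\mathcal W_i=\mathbb R^m$ and let $F_i$ be differentiable for every $i$. Then

$$
\begin{aligned}
&\frac1k\sum_{t=0}^{k-1}\Big[\sum_i\|\nabla F_i(\mathbf w_{i,t})-\overline{\nabla F}_t\|^2+\Big\|\sum_i\mathbf w_{i,t}-\mathbf d\Big\|^2\Big]\\
&\qquad\le\frac1k\sum_{t=0}^{k-1}\Big[2\|\nabla f(\bar{\mathbf x}_t)\|^2+(1+2nL^2)\|\mathbf X_t-\mathbf 1\bar{\mathbf x}_t^\top\|^2\Big]=\mathcal O(1/k).
\end{aligned} \tag{22}
$$

If every $F_i$ is also $\mu$-smooth and the thresholds are as in Theorem 2 with $\beta=n/\mu$, then $\|\mathbf W_k-\mathbf W^*\|^2=\mathcal O(s^{2k})$.

*Proof:* Optimality in (5) gives $\nabla F_i(\mathbf w_{i,t})=-\mathbf x_{i,t}$. The arithmetic mean minimizes the sum of squared distances, so the first term in the left-hand bracket is at most $\|\mathbf X_t-\mathbf 1\bar{\mathbf x}_t^\top\|^2$. For the second term,

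$$
\Big\|\sum_i\mathbf w_{i,t}-\mathbf d\Big\|=\|\mathbf g_t+\mathbf V_t^\top\mathbf 1\|\le\|\mathbf g_t\|+\sqrt n\,L\|\mathbf X_t-\mathbf 1\bar{\mathbf x}_t^\top\|.
$$

Squaring and applying Theorem 1 proves (22).

If every $F_i$ is $\mu$-smooth, then $f$ is $\frac n\mu$-strongly convex and satisfies Assumption 5 with $\beta=n/\mu$. Substituting (20) into (21) gives the linear rate. ∎

## V. Conclusion

When the gradient norm decays more slowly than the network mixes, ET-PPG is inexact gradient descent at every iteration. The sublinear rate, the linear rate and the primal guarantees of ET-DGT all follow from this fact. The proof uses the triggering rule only through the bounds on $\boldsymbol\zeta_k$ and $\boldsymbol\xi_k$, so it also covers any quantization error that enters as in (6) and obeys the same bounds.

## VI. Appendix

### A. Proof of Lemma 2

The bounds (14) hold at $k=0$ because $u_0\ge\eta_*$. Assume that they hold at $k$. By (8), both $\|\mathbf Y_k-\pi_C\mathbf g_k^\top\|$ and $\|\mathbf r_k\|$ are at most $Ku_k$. Since $\alpha K\le\theta$ and $\alpha\|\mathbf g_k\|=u_k-\eta_k$, it follows that

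$$
\alpha\|\mathbf Y_k\|\le(1+\theta)u_k-\eta_k,\qquad\|\bar{\mathbf x}_{k+1}-\bar{\mathbf x}_k\|\le\theta(2u_k-\eta_k). \tag{23}
$$

**Step 1: The error bounds contract by the factor $\rho$.** Apply (7) to the first line of (6). Using (23) and $2\sqrt n\,e_k\le\eta_k$,

$$
\begin{aligned}
a_{k+1}&\le\sigma_Ra_k+\delta_R\left(2\sqrt n\,e_k+\alpha\|\mathbf Y_k\|\right)\\
&\le\left[\sigma_Rp+(1+\theta)\delta_R\right]u_k=\rho pu_k.
\end{aligned}
$$

Next apply (7) to (10). Using (8), (23) and $2e_k\le L\theta\eta_k$,

$$
\begin{aligned}
b_{k+1}&\le\sigma_Cb_k+\delta_C\left[(1+\sigma_C)La_k+2\sqrt n\,e_k+\sqrt n\,L\|\bar{\mathbf x}_{k+1}-\bar{\mathbf x}_k\|\right]\\
&\le\left[\sigma_Cq+L\delta_C\left((1+\sigma_C)p+2\sqrt n\,\theta\right)\right]u_k=\rho qu_k.
\end{aligned}
$$

**Step 2: The sequence $u_k$ contracts no faster.** The gradient of $f$ is $nL$-Lipschitz, and $\tau\le1-\omega$. Hence (23) and (13) give

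$$
u_{k+1}\ge(u_k-\eta_k)-(1-\omega)(2u_k-\eta_k)+\omega\eta_k=(2\omega-1)u_k=\rho u_k.
$$

The two steps give (14) at $k+1$. The stated consequences were obtained in deriving (23). ∎

### B. Proof of Lemma 3

Write $g=\|\mathbf g_k\|$. Since $f$ is $nL$-smooth and $\tau\le1$, (9) gives

$$
\begin{aligned}
f(\bar{\mathbf x}_{k+1})-f(\bar{\mathbf x}_k)&\le-\alpha\mathbf g_k^\top(\theta\mathbf g_k+\mathbf r_k)+\frac{\alpha\tau}{2\theta}\|\theta\mathbf g_k+\mathbf r_k\|^2\\
&\le-\alpha\theta\Big(1-\frac\tau2\Big)g^2+\alpha(1-\tau)g\|\mathbf r_k\|+\frac{\alpha\tau}{2\theta}\|\mathbf r_k\|^2.
\end{aligned}
$$

By Lemma 2 and $\alpha K\le\theta$,

$$
\|\mathbf r_k\|\le K(\alpha g+\eta_k),\qquad\|\mathbf r_k\|^2\le\theta K(\alpha g^2+2g\eta_k)+K^2\eta_k^2.
$$

Substitution yields

$$
f(\bar{\mathbf x}_{k+1})-f(\bar{\mathbf x}_k)\le-\gamma_*g^2+\alpha Kg\eta_k+\frac{nL}2\alpha^2K^2\eta_k^2.
$$

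Now (16) follows from $\alpha Kg\eta_k\le(\gamma_*-\gamma)g^2+\alpha^2K^2\eta_k^2/(4(\gamma_*-\gamma))$. ∎

### C. Proof of Theorem 1

Define $\eta_k\ge0$ by $\eta_0^2=\eta_*^2+c^2e_0^2$ and $\eta_{k+1}^2=\omega^2\eta_k^2+c^2e_{k+1}^2$. This is an envelope, and $\sum_k\eta_k^2=S_\eta$. Summing (16) gives (17). By (8) and (14),

$$
\|\mathbf X_k-\mathbf 1\bar{\mathbf x}_k^\top\|^2\le2p^2\left(\alpha^2\|\mathbf g_k\|^2+\eta_k^2\right), \tag{24}
$$

and summing this gives (18). ∎

### D. Proof of Theorem 2

Since $\beta\le nL$, we have $1>\lambda_*\ge1-2\tau(1-\tau/2)=(1-\tau)^2\ge\omega^2$. Hence $s>\omega$, and $\eta_k=E_*s^k$ is an envelope. Also $\gamma\in(0,\gamma_*)$, so (16) and Assumption 5 give

$$
f(\bar{\mathbf x}_{k+1})-f^*\le\lambda(f(\bar{\mathbf x}_k)-f^*)+B_\gamma E_*^2s^{2k}.
$$

Because $\lambda M+B_\gamma E_*^2\le s^2M$, induction gives the first bound in (20). The second follows from (19) and (24), which holds for every envelope. ∎

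### E. Proof of Proposition 1

In this subsection, $\lambda$, $p_{ij}$, $b_i$ and $c_i$ denote the constants of [1].

**Step 1: Common estimates.** In the norm $\|\cdot\|_{\mathbf R}$ of [1], the matrix $\mathbf R-\mathbf 1\pi_R^\top$ has norm $\sigma_R$ and $\mathbf I-\mathbf 1\pi_R^\top$ has norm one [1, Appendix A]. This gives (4) with $\delta_R=\delta_{2,R}$. The same holds for $\mathbf C$.

A projection other than $\mathbf 0$ and $\mathbf I$ has the same spectral norm as its complement [20]. So (4) at $j=0$ gives

$$
\delta_R\ge\sqrt n\|\pi_R\|\ge\sqrt n\,\theta,\qquad\delta_C\ge\sqrt n\|\pi_C\|\ge\sqrt n\,\theta. \tag{25}
$$

Put $\epsilon_R=1-\sigma_R$, $\epsilon_C=1-\sigma_C$ and $A=2\alpha L\delta_R\delta_C$. We choose $\rho=1-2\tau$, which is admissible if $2\tau<\min\{\epsilon_R,\epsilon_C\}$. In that case (11) gives $K\le2L\delta_C(p+\sqrt n\,\theta)/(\rho-\sigma_C)$, that is,

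$$
\frac{\alpha K}\theta\le\frac1{\epsilon_C-2\tau}\left[\frac{(1+\theta)A}{\theta(\epsilon_R-2\tau)}+2\alpha\sqrt n\,L\delta_C\right]. \tag{26}
$$

To verify (12), it suffices to show that $\rho$ is admissible and that the right side of (26) is less than one.

**Step 2: The sublinear case.** Here $\lambda<1$ is the spectral radius of a positive $2\times2$ matrix with $p_{11}>\sigma_R$, $p_{22}>\sigma_C$ and $p_{12}p_{21}\ge A$. Put $x=1-\lambda$ and $h(t)=(\epsilon_R-t)(\epsilon_C-t)$. Since $\lambda$ exceeds both diagonal entries and $(\lambda-p_{11})(\lambda-p_{22})=p_{12}p_{21}$,

$$
0<x<\min\{\epsilon_R,\epsilon_C\},\qquad h(x)\ge A.
$$

The step-size condition of [1, Theorem 1] implies

$$
\alpha\left[\frac{c_1b_1+c_4b_2}x+\frac{c_1^2b_3}{x^2}\right]<\theta.
$$

With $\Psi=|\sigma_R-\sigma_C|>0$, its constants satisfy

$$
c_1\ge1,\quad c_4\ge\frac{2L\delta_R}\Psi,\quad b_1=\sqrt n\,L\theta\delta_R,\quad b_2=\delta_C,\quad b_3=3L\delta_C^2.
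$$

Multiply the condition by $x/\theta$, and use $x\le1$ and (25). This gives

$$
x-\frac A{\theta\Psi}>\frac{\alpha L}\theta\left(\sqrt n\,\theta\delta_R+3\delta_C^2\right)\ge2\tau+2\alpha\sqrt n\,L\delta_C=:y.
$$

Thus $2\tau<y<x$, so $\rho$ is admissible. Since $-h'\ge\Psi$ on $[y,x]$,

$$
(\epsilon_R-2\tau)(\epsilon_C-y)\ge h(y)\ge A+\Psi(x-y)>\frac{(1+\theta)A}\theta.
$$

The bracket in (26) is therefore less than $(\epsilon_C-y)+(y-2\tau)=\epsilon_C-2\tau$, as required.

**Step 3: The linear case.** Now $\lambda<1$ is the spectral radius of the non-negative irreducible $3\times3$ matrix in [1, Lemma 8]. Using $(1-\sigma^2)^2\le2(1-\sigma)^2(1+\sigma^2)$, its entries satisfy

$$
1-p_{11}\le2\epsilon_R^2,\qquad\frac{p_{21}}{1-p_{22}}\ge\frac{32L^2\delta_R^2}{\epsilon_C^2},\qquad p_{13}=8nL\alpha^2,\qquad p_{32}\ge\frac{\delta_C^2}2,
$$

and $p_{33}\ge1-2\beta\theta\alpha+2nL\alpha^2$. The three equations for its positive Perron vector give

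$$
(\lambda-p_{11})(\lambda-p_{22})(\lambda-p_{33})\ge p_{13}p_{21}p_{32}.
$$

Put $\kappa=2L\delta_R\delta_C/(\epsilon_R\epsilon_C)$ and $z=\alpha\kappa/\theta$. Using $\lambda<1$, then $2+16\kappa^2\ge10\kappa$ and $nL\ge\beta$, we obtain

$$
\lambda\ge1-2\beta\theta\alpha+nL\alpha^2(2+16\kappa^2)\ge1-2\beta\theta\alpha(1-5z). \tag{27}
$$

Hence $z<1/5$. By (25), both $2\tau$ and $2\alpha\sqrt n\,L\delta_C$ are at most $A/\theta=z\epsilon_R\epsilon_C$. So $\rho$ is admissible, and (26) gives

$$
\frac{\alpha K}\theta\le\frac{3z}{(1-z)^2}\le\frac{75z}{16}<1.
$$

Finally, $\tau/2\le z/4$, so $\gamma_*\ge\alpha\theta(1-\frac{75z}{16}-\frac z4)\ge\alpha\theta(1-5z)$. Together with (27), this gives $\lambda_*\le\lambda$. ∎
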